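# How Much Training Data Can a Design Replace? A Quadratic Law for Prediction-Guided Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction-guided active experiment estimates a population mean by learning a predictor, a sampling distribution and an experimental probability. It is asymptotically efficient when all three are learned consistently. We ask whether another design can do better when they cannot be learned. We allow any adaptive experiment that sees the covariates of $m$ units, the predictions of $T$ of them and the outcomes of $n$, in a model of any complexity with bounded likelihood ratios. We first show that every such experiment is matched by a prediction-guided design trained on $O(m^2/n)$ ordinary random samples. The comparison holds at every distribution in the model, up to an arbitrarily small additive error in the normalized local risk. We then prove a converse for designs trained on a small multiple of $n$ samples. Next, we show that $m^2/n$ is sharp, already for sequential experiments. Finally, for binary outcomes and a fixed small experimental fraction, we show that the efficiency bound is attainable exactly when the number of outcomes is at least of the order of the metric entropy of the model.

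## 1. Introduction

When outcomes are expensive and predictions are cheap, an experimenter must decide whom to sample and whose outcome to measure. Ao, Chen and Simchi-Levi (2024) address both decisions with the Prediction-Guided Active Experiment (PGAE). They minimize the semi-parametric efficiency bound over the sampling distribution and the experimental probability. They then show that an adaptive implementation reaches this minimum, provided that its estimates of the conditional moments converge.

With text, images or hundreds of covariates, a few thousand outcomes may be far too few for those estimates to be accurate. The efficiency bound then says little about what can be achieved. Nor is it clear that learning a predictor is the right strategy. An experimenter who chooses $n$ units from a large pool can match or balance them so that their unknown means cancel. Such a design reduces variance without fitting anything.

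This raises two questions. (1) Can an experiment achieve a precision that no learnable prediction-guided design achieves? (2) How much training data can the freedom to select units replace?

We answer both without smoothness, sparsity or dimension assumptions. Suppose an experiment measures $n$ outcomes chosen from $m$ units and has mean squared error at most $V/n$ near the true distribution. Theorem 1 shows that $O(m^2/n)$ randomly sampled observations suffice to learn a PGAE with variance at most $(V+\varepsilon)/n$. Theorem 2 turns a learning algorithm back into an experiment. Theorem 3 exhibits experiments that cannot be matched with fewer than order $m^2/n$ training observations. Thus, choosing one unit in $\ell$ can make an outcome worth order $\ell^2$ training observations, and never more.

When $m/n$ is fixed, the number of outcomes needed to reach a given variance level is therefore, up to constants, the sample complexity of learning a prediction-guided design with that variance. Section 4 uses this to determine when the efficiency bound can be attained in finite samples.

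### 1.1 Related Work

Three lines of research are relevant.

**Adaptive and Prediction-Powered Designs.** Prediction-powered inference (Angelopoulos et al. 2023) corrects predictions with the augmented weighting of Robins et al. (1994). Zrnic and Candès (2024), Ao et al. (2024), Kluger and Bates (2026) and Wu et al. (2026) combine this correction with active label collection. Balanced sampling (Deville and Tillé 2004) moves the adjustment into the design. These papers analyze particular procedures, whereas our lower bound concerns all of them.

**Asymptotic Efficiency.** Armstrong (2022) proves that adaptive and stratified designs cannot improve on the optimized semi-parametric bound. Li and Simchi-Levi (2026) give conditions under which sequential designs attain the bound, and Lee and Kim (2026) study its attainment by prediction-powered estimators. These bounds are computed from the true regression function, whether or not it can be learned. We use Armstrong's observation that the least favorable direction of the optimal design limits the information of every other design.

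**Efficiency and Learnability.** The closest results concern fixed designs. Klaassen (1987) shows, in a fixed model with i.i.d. data, that a locally asymptotically linear estimator exists only if its influence function can be estimated consistently. Godambe and Joshi (1965) and Robins and Ritov (1997) give lower bounds when outcomes have no exploitable structure. Mou et al. (2022) prove finite-sample bounds, up to constant factors, that exceed the efficient variance when the outcome class is locally too rich for the sample size. Balakrishnan et al. (2023) study rates given pilot estimates of prescribed accuracy. Our bound has leading constant one and covers adaptive and dependent selection. To our knowledge, neither this comparison nor the threshold $m^2/n$ appears in earlier work.

## 2. Model

### 2.1 Basic Setup

A unit is a triple $Z=(X,W,Y)$ with values in a standard Borel space. The covariate $X$ has a known law $q$. The variable $W$ contains whatever is learned on sampling the unit, including the output of any existing predictor. The outcome $Y$ lies in $[0,1]$. For a law $P$ of $Z$, the target is $\theta(P)=\mathbb E_P[Y]$.

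A model $\mathcal P$ is a set of laws with $X$-marginal $q$.

**Assumption 1.** There are $\kappa\in(0,1/2]$ and a law $\nu$ with $X$-marginal $q$ such that every $P\in\mathcal P$ has a density $f=dP/d\nu$ with values in $[\kappa,1/\kappa]$. The set $\mathcal P$ is totally bounded in total variation.

For example, the density condition holds if $(X,W)$ has any fixed law and $Y$ is binary with conditional probabilities in $[\kappa,1-\kappa]$. Total boundedness is automatic on finite spaces. It is used only to exchange a minimum and a maximum, and no constant in our theorems depends on the covering numbers.

### 2.2 General Experiments

Fix integers $n\le T\le m$, and write $\gamma=n/T$ and $\ell=m/n$. An *experiment* $\mathcal A$ proceeds as follows.

1. It receives a pool of $m$ i.i.d. units and sees all their covariates.
2. At each step it either samples a unit and observes $W_i$, or observes $Y_i$ for a unit already sampled. The choice may depend on everything seen so far and on a random seed.
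3. After sampling at most $T$ units and observing at most $n$ outcomes, it reports an estimate $\hat\theta$.

This includes stratification, matching, balancing, multiwave sampling and arbitrary retraining. It also includes sequential draws from adaptive sampling distributions $p_t\le\Lambda q$. Rejection sampling implements those draws from a pool of size $\lceil2\Lambda T\rceil$, except with probability at most $e^{-T/4}$.

At a single law, a constant estimator can have zero error. As in the definition of a regular estimator, we therefore require accuracy under root-$n$ perturbations. Let $\mathcal N_r(P)$ contain the laws $Q$ with $X$-marginal $q$ that satisfy

$$
\Big|\frac{dQ}{dP}-1\Big|\le\frac r{\sqrt n},\qquad \Big|\frac{dQ_{XW}}{dP_{XW}}-1\Big|\le\frac r{\sqrt T}.
$$

These laws need not belong to $\mathcal P$. The normalized *local risk* is

$$
R_r(\mathcal A,P)=n\sup_{Q\in\mathcal N_r(P)}\mathbb E_Q\big(\hat\theta-\theta(Q)\big)^2 .
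$$

### 2.3 Prediction-Guided Plans

A *plan* $g=(\mu,\tau,u,v)$ consists of predictors $\mu(x),\tau(x,w)\in[0,1]$ and intensities

$$
0<v(x,w)\le u(x)\le\ell,\qquad \mathbb E_q[u]\le1/\gamma .
$$

Each unit is sampled independently with probability $u(X)/\ell$. If it is sampled, its outcome is observed with probability $v(X,W)/u(X)$. Let $A$ and $B$ indicate these two events. The plan averages the scores

$$
\mathbb E_q[\mu]+\ell\Big(\frac{A(\tau-\mu)}u+\frac{B(Y-\tau)}v\Big).\tag{1}
$$

Each score has mean $\theta(P)$. Expanding the square shows that its variance is at most $\ell V_P(g)$, where

$$
V_P(g)=\mathbb E_P\Big[\frac{(Y-\mu)^2}u+\Big(\frac1v-\frac1u\Big)(Y-\tau)^2\Big].
$$

The plan uses $n\mathbb E_P[v]$ outcomes on average. If this exceeds $n$, the plan must be stopped early, and its variance grows in proportion. We therefore evaluate it by

$$
\mathcal V_P(g)=\max\{1,\mathbb E_P[v]\}\,V_P(g).
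$$

A plan with $\mathbb E_q[u]=1/\gamma$ is a non-adaptive PGAE with sampling distribution $p=\gamma uq$ and experimental probability $\pi=v/u$, except that $\pi$ may also depend on $W$. If $W$ is the prediction, $\pi$ depends only on $X$, and $\mu,\tau$ are the true conditional means, then $V_P(g)$ equals $\gamma V(p,\pi)$ in the notation of Ao et al. (2024). Hence

$$
V^*(P)=\inf_g\mathcal V_P(g)\le1/4
$$

is the optimized efficiency bound per outcome.

A *learner with $N$ samples* is a possibly randomized rule that maps $N$ fully observed i.i.d. units to a plan $\hat g$. It has no control over which units it sees.

## 3. The Value of a Design

### 3.1 Lower Bound

Selection helps when the unknown effects of the chosen units cancel. Our first result limits this cancellation. It says that a random pool of $m$ weakly correlated vectors, drawn from $M\gg m^2/n$, contains no $n$ vectors that cancel appreciably.

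**Lemma 1.** Let $n\le m\le M$. Let $\xi_{is}$, for $i\le M$ and $s\in\{1,2\}$, be vectors of norm at most one in a Hilbert space, and set

$$
\Xi=\frac1M\sum_{i\ne j}\sum_{s,s'}\langle\xi_{is},\xi_{js'}\rangle^2 .
$$

For $S\subseteq\{1,\dots,M\}$, let $\mathcal C(S)$ contain the arrays $c$ supported on $S\times\{1,2\}$ with $\|c\|_\infty\le1$ and $\|c\|_1\le n$. Write $\xi_i(c)=\sum_sc_{is}\xi_{is}$ and

$$
\Gamma(S)=\sup_{c\in\mathcal C(S)}\Big\{\sum_i\|\xi_i(c)\|^2-\Big\|\sum_i\xi_i(c)\Big\|^2\Big\}.
$$

If $S$ is a uniformly random set of size $m$, then for a universal constant $C$,

$$
\mathbb E\,\Gamma(S)\le C(1+\Xi)\,n\Big(\frac{m^2}{nM}\Big)^{1/3}.
$$

The supremum is inside the expectation, so the lemma applies to every selection rule. We use it with vectors that describe the posterior uncertainty left after $M$ observations. This gives our main result.

**Theorem 1.** For every $\kappa$ there is a constant $C_\kappa$ with the following property. Let $\varepsilon\in(0,1)$, $r\ge C_\kappa\varepsilon^{-2}$ and $C_\kappa\varepsilon^{-12}\le n\le T\le m$. For every model satisfying Assumption 1 and every experiment $\mathcal A$, there is a learner with

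$$
N=\Big\lceil C_\kappa\,\varepsilon^{-12}\,\frac{m^2}n\Big\rceil
$$

samples such that

$$
\mathbb E_P\big[\mathcal V_P(\hat g)\big]\le R_r(\mathcal A,P)+\varepsilon\qquad\text{for every }P\in\mathcal P.
$$

One learner works at all laws of the model. If an experiment is unusually precise on some favorable populations, the learned plan is equally precise on those populations. The learner recovers the sampling distribution and the experimental probability as well as the predictors. It may depend on $\mathcal P$ and $\mathcal A$, and we make no claim about its running time. We have not optimized the powers of $\varepsilon$.

Since $\mathcal V_P\ge V^*(P)$, the theorem contains a finite-sample efficiency bound for all adaptive designs. It is stronger than that bound whenever a near-optimal plan cannot be learned from $N$ samples.

Some noise condition is necessary. Suppose that $W$ is absent and $Y$ is an arbitrary binary function of $X$ with mean $1/2$. Then $\mathcal N_r(P)=\{P\}$, so the estimate $1/2$ has zero local risk, although the function may be unlearnable.

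### 3.2 From a Learner to an Experiment

The converse uses a standard two-stage construction. Train the plan on a small pilot, then run it until a budget is exhausted.

**Theorem 2.** For every $\varepsilon\in(0,1)$ and $r>0$ there are $c>0$ and $n_0$ such that the following holds for $n_0\le n\le T\le m$. Every learner with at most $cn$ samples yields an experiment $\mathcal A$ with

$$
R_r(\mathcal A,P)\le(1+\varepsilon)\,\mathbb E_P\big[\mathcal V_P(\hat g)\big]+\varepsilon
$$

for every $P$ with $X$-marginal $q$.

### 3.3 Sharpness of the Quadratic Law

The learner in Theorem 1 uses more observations than the whole pool contains. This cannot be avoided.

**Theorem 3.** Fix $\kappa\in(0,1/2]$ and $r>0$. Let $n$ be sufficiently large, $n\le T\le m$ and $m\ge100n$. There are a model satisfying Assumption 1 and an experiment $\mathcal A$ such that

$$
\sup_{P\in\mathcal P}R_r(\mathcal A,P)\le4\kappa,
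$$

while every learner with $N\le m^2/(600n)$ samples has

$$
\sup_{P\in\mathcal P}\mathbb E_P\big[\mathcal V_P(\hat g)\big]\ge\frac1{64}.
$$

If also $m=T\ge n/\kappa$, the experiment can be taken to sample sequentially from $q$ and to decide on each outcome as the unit arrives.

For small $\kappa$, the ratio of the two risks is arbitrarily large. The construction rests on the birthday effect. Among $K$ unrelated groups, a pool of $m$ units contains about $m^2/K$ pairs from a common group. An experiment can spend its whole budget on such pairs as long as $K\lesssim m^2/n$. A learner must visit a constant fraction of all $K$ groups.

The last statement places this phenomenon inside the sequential protocol of Ao et al. (2024). There, an experimental fraction $\gamma$ can be worth order $n/\gamma^2$ training observations.

## 4. Attainable Variance

Let $b:\mathcal P\to[0,1]$ be any target for the normalized variance, and define the learning curve

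$$
L(N)=\inf_{\text{learners with }N\text{ samples}}\ \sup_{P\in\mathcal P}\big\{\mathbb E_P[\mathcal V_P(\hat g)]-b(P)\big\}.
$$

The choice $b=0$ measures worst-case variance. The choice $b=V^*$ measures the loss relative to the oracle design. Throughout this section, $r$ is as in Theorem 1, the constants $c,C>0$ depend only on $\varepsilon,\kappa,r$, and $n\ge C$.

**Corollary 1.** Under Assumption 1,

$$
L\big(\lceil Cm^2/n\rceil\big)-\varepsilon\ \le\ \inf_{\mathcal A}\sup_{P\in\mathcal P}\big\{R_r(\mathcal A,P)-b(P)\big\}\ \le\ L\big(\lfloor cn\rfloor\big)+\varepsilon .
$$

When the learning curve is nearly flat between these two sample sizes, the corollary determines the optimal risk, including its constant.

For the target $V^*$, the condition can be made explicit. Let $Y$ be binary and let $(X,W)$ have a fixed law. Let $\mathbb E_P[Y\mid X,W]$ range over a totally bounded class $\mathcal H\subset L^1$ of functions with values in $[\kappa,1-\kappa]$. Write $H(\delta)$ for the logarithm of the smallest size of a $\delta$-net in $\mathcal H$. Call an experiment *$\varepsilon$-efficient* if $R_r(\mathcal A,P)\le V^*(P)+\varepsilon$ throughout the model.

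**Corollary 2.**

(a) If $n\ge C\big(1+H(c\varepsilon^2)\big)$, an $\varepsilon$-efficient experiment exists.

(b) Suppose that $\gamma\le\varepsilon^2$ or that $W$ is absent. If an $\varepsilon$-efficient experiment exists, then $H(8\sqrt\varepsilon)\le Cm^2/n$.

For example, let $X$ be standard Gaussian in $\mathbb R^d$, let $W$ be absent, and let $\mathbb E[Y\mid X]=\frac12+\frac14\operatorname{sign}\langle a,X\rangle$ for an unknown $s$-sparse unit vector $a$. At every fixed small scale, $H$ has order $s\log(ed/s)$. For fixed $m/n$ and small $\varepsilon$, this many outcomes are necessary and sufficient for $\varepsilon$-efficiency, up to constants, whatever design is used.

## 5. Conclusion

Prediction-guided plans reproduce the precision of every adaptive experiment once they are trained on order $m^2/n$ observations, and this order cannot be improved. At a fixed experimental fraction, efficient experimentation is therefore as hard as learning a good plan. At small fractions, dependent selection can replace a much larger training set. We have not determined where a given model falls between $n$ and $m^2/n$. It also remains open whether the likelihood-ratio condition on $W$ can be removed.

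## Appendix A. Proof of Main Results

### A.1 Proof of Lemma 1

We remove the large eigenvalues and then decouple and symmetrize. The second part follows the approach to random submatrices in Rudelson and Vershynin (2007).

Put $t=(m^2/(nM))^{1/3}$. Since $0\le\Gamma\le2n$, we may assume $t\le1/4$. Then $\rho=2m/M\le1$. A set containing each index independently with probability $\rho$ has at least $m$ elements with probability at least $1/2$. As $\Gamma$ is monotone, it suffices to prove the bound for such a set $S$. Write $\delta_i=\mathbf 1\{i\in S\}$.

**Large eigenvalues.** The operator $\Sigma=\sum_{i,s}\xi_{is}\otimes\xi_{is}$ satisfies $\operatorname{tr}\Sigma^2\le(\Xi+4)M$. Let $\lambda=m/(nt)$. Decompose $\xi_{is}=\xi'_{is}+\xi''_{is}$, where $\xi''_{is}$ is the projection onto the eigenspaces of $\Sigma$ with eigenvalue above $\lambda$. Then

$$
\sum_{i,s}\|\xi''_{is}\|^2\le\frac{(\Xi+4)M}\lambda,\qquad
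\sum_{i,s}\xi'_{is}\otimes\xi'_{is}\preceq\lambda\,\mathrm{Id},\qquad
\sum_{i,j,s,s'}\langle\xi'_{is},\xi'_{js'}\rangle^2\le(\Xi+4)M .
$$

Define

$$
O(S)=\sup_{c\in\mathcal C(S)}\Big|\sum_{i\ne j}\langle\xi'_i(c),\xi'_j(c)\rangle\Big| .
$$

Projection decreases the norm of the sum, so $\Gamma(S)\le O(S)+2\sum_{i,s}\delta_i\|\xi''_{is}\|^2$. The last term has expectation at most $4(\Xi+4)nt$.

**Decoupling.** Let $J$ be a uniformly random subset of $\{1,\dots,M\}$. A sum over $i\ne j$ is four times the expected sum over $i\in J$, $j\notin J$. Therefore

$$
O(S)\le4\,\mathbb E_J\sup_{\zeta\in\mathcal Z}\ \sup_{c\in\mathcal C(S\cap J)}\sum_{i,s}c_{is}\langle\xi'_{is},\zeta\rangle,
\qquad
\mathcal Z=\Big\{\sum_j\xi'_j(c'):c'\in\mathcal C(S\setminus J)\Big\}.
$$

Condition on $J$ and $S\setminus J$, which fixes $\mathcal Z$. Let $\psi(x)=(|x|-t)_+$. This function is $1$-Lipschitz and at most $x^2/(4t)$. The inner supremum is at most

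$$
nt+\sum_{i\in J}\delta_i\sum_s\psi(\langle\xi'_{is},\zeta\rangle).
$$

By symmetrization and the contraction inequality (Ledoux and Talagrand 1991), the expected supremum of this expression over $\zeta$ is at most

$$
nt+\frac{\rho\lambda}{4t}\sup_{\zeta\in\mathcal Z}\|\zeta\|^2+2\sum_s\mathbb E\sup_{\zeta\in\mathcal Z}\sum_{i\in J}\sigma_i\delta_i\langle\xi'_{is},\zeta\rangle,
$$

where the $\sigma_i$ are independent random signs.

We have $\|\zeta\|^2\le2n+O(S\setminus J)$. Also $\|c'\|_2\le\sqrt n$. By Cauchy–Schwarz, after averaging over $S\setminus J$, each of the two expected suprema is at most $\rho\sqrt{n(\Xi+4)M}$. Since $\rho\lambda=2t^2$ and $O$ is monotone,

$$
\mathbb E\,O(S)\le4nt+2t\big(2n+\mathbb E\,O(S)\big)+32\,n\,t^{3/2}\sqrt{\Xi+4}.
$$

Because $2t\le1/2$, rearranging proves the lemma. ∎

### A.2 Proof of Theorem 1

In this proof, $C$ denotes constants that depend only on $\kappa$. We may assume $\hat\theta\in[0,1]$. Put $\eta=\varepsilon/20$. We construct a learner with $2N$ samples, where $N\ge m^2/n$ is chosen in Step 6. We write $f(x,w)$ and $f(y\mid x,w)=f(z)/f(x,w)$ for marginal and conditional densities relative to $\nu$.

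Steps 1–6 prove the bound on average over an arbitrary finitely supported prior on $\mathcal P$. Step 7 removes the prior.

**Step 1: Stability of the posterior.** We use a training sample of random size, as in the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

Draw $P$ from the prior and then $Z_1,Z_2,\dots$ i.i.d. from $P$. Independently, draw $k$ uniformly from $\{N+1,\dots,2N\}$. The training data are $D=(k,Z_1,\dots,Z_k)$. The pool is $Z_{k+1},\dots,Z_M$, where $M=k+m\le3N$.

If $(E_j)$ is a martingale in a Hilbert space with norm bounded by $a$, its expected squared increments telescope. Averaging over $k$ gives

$$
\mathbb E\|E_{k+j}-E_k\|^2\le ja^2/N.\tag{2}
$$

Let $\bar P=\mathbb E[P\mid D]$, with density $\bar f$. For $i\le M$, let $\bar f_i$ be the posterior mean density given all of $Z_1,\dots,Z_M$ except $Z_i$. This is the conditional density of $Z_i$ given the other units, and it lies in $[\kappa,1/\kappa]$. For a unit in the pool, put

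$$
e_i=|\bar f_i(Z_i)-\bar f(Z_i)|+|\bar f_i(X_i,W_i)-\bar f(X_i,W_i)| .
$$

Applying (2) in $L^2(\nu)$, with Jensen's inequality for the marginals, gives

$$
\mathbb E\sum_{i>k}e_i^2\le Cm^2/N.\tag{3}
$$

Let $\omega$ be the $L^2(\nu\otimes\nu)$ norm of $\operatorname{Cov}(f(z),f(z')\mid D)$. This covariance equals $\bar f(z')$ times the change in $\bar f(z)$ caused by one further observation at $z'$. Hence (2) and Cauchy–Schwarz give

$$
\mathbb E\,\omega^2\le C/N,\qquad \operatorname{Var}(\mathbb E_P[\phi]\mid D)\le\omega\|\phi\|^2_{L^2(\nu)}\tag{4}
$$

for every function $\phi$ determined by $D$. Comparison with the sample mean also gives $\mathbb E\operatorname{Var}(\theta(P)\mid D)\le1/N$.

**Step 2: The learned plan.** Let $\mu$ and $\tau$ be the conditional means of $Y$ under $\bar P$, given $X$ and given $(X,W)$. Put $\alpha=\operatorname{Var}_{\bar P}(\tau\mid X)$ and $\beta=\operatorname{Var}_{\bar P}(Y\mid X,W)$. Choose $(u,v)$ to minimize $\mathbb E_{\bar P}[\alpha/u+\beta/v]$ subject to

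$$
\eta/\gamma\le u\le\ell,\qquad\eta\le v\le u,\qquad\mathbb E_q[u]\le1/\gamma,\qquad\mathbb E_{\bar P}[v]\le1 .
$$

A minimizer exists by convexity and weak compactness in $L^2$. It can be selected measurably as a function of the finitely many posterior weights. Call the resulting plan $\hat g$ and the minimum $\bar V$. Then $\bar V=V_{\bar P}(\hat g)\le1/4$.

The quantity $V_P(\hat g)$ is linear in $P$ and at most $1/\eta$. Moreover, $\|v\|_{L^2(\nu)}^2\le\ell/\kappa$. By (4) and $N\ge n\ell^2$,

$$
\mathbb E\,\mathcal V_P(\hat g)\le\mathbb E\bar V+\eta^{-1}\mathbb E\sqrt{\omega\ell/\kappa}\le\mathbb E\bar V+C\eta^{-1}n^{-1/4}.\tag{5}
$$

We also need a consequence of optimality. If $0\le b(x,w)\le a(x)\le\ell$ and $\mathbb E_q[a]\le1/\gamma$, then

$$
\mathbb E_{\bar P}\Big[\frac{a\alpha}{u^2}+\frac{b\beta}{v^2}\Big]\le\frac{\bar V}{1-\eta}\max\{1,\mathbb E_{\bar P}[b]\}.\tag{6}
$$

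To see this, rescale so that $\mathbb E_{\bar P}[b]\le1$. The pair $(1-\eta)(a,b)+\eta(1/\gamma,1)$ is feasible. The derivative of the objective at $(u,v)$ toward this pair is nonnegative, which gives (6).

**Step 3: A perturbation that an experiment can simulate.** Set

$$
h_1=\frac{\tau-\mu}u,\qquad h_2=\frac{y-\tau}v,
$$

so that $\eta|h_1|\le\gamma$ and $\eta|h_2|\le1$. Given $D$, let a unit evolve as a Markov jump process with two kinds of jumps.

- At rate $\gamma$, redraw $(W,Y)$ from $(1+\eta h_1/\gamma)\,\bar P(dw,dy\mid X)$.
- At rate $1$, redraw $Y$ from $(1+\eta h_2)\,\bar P(dy\mid X,W)$.

Both kernels are probability laws. Let $P_t$ be the law at time $t$ of the process started from $P$. Its density solves

$$
\partial_tf_t=(\gamma+\eta h_1)\bar f+f_t(x,w)(1+\eta h_2)\bar f(y\mid x,w)-(1+\gamma)f_t.\tag{7}
$$

The marginal $f_t(x,w)$ is a mixture of $f(x,w)$, with weight $e^{-\gamma t}$, and a density bounded by $2/\kappa$. It follows that

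$$
e^{-2t}f\le f_t\le f+6t/\kappa^3,\qquad |f_t(x,w)/f(x,w)-1|\le2\gamma t/\kappa^2 .
$$

Put $t_0=\eta^{-2}n^{-1/2}$. If $r\ge6\kappa^{-4}\eta^{-2}$, then $P_t\in\mathcal N_r(P)$ for all $t\le t_0$.

Let $\mathcal L$ be the generator of the process. It satisfies $|\mathcal Ly|\le2$ and $|\mathcal L^2y|\le8$. Therefore

$$
\big|\theta(P_t)-\theta(P)-t\,\mathbb E_P[\mathcal Ly]\big|\le4t^2,\qquad
\mathbb E_{\bar P}[\mathcal Ly]=\eta\,\mathbb E_{\bar P}[Y(h_1+h_2)]=\eta\bar V.\tag{8}
$$

**Step 4: A bound on the information of every experiment.**

**Lemma 2.** There is a nonnegative function $\Delta$ of $D$, with $\mathbb E\Delta\le C(m^2/(nN))^{1/3}$, for which the following holds. Put

$$
I=n\Big(\frac{\eta^2\bar V}{1-\eta}+\Delta\Big).
$$

Consider any experiment, possibly depending on $D$, with bounded output $\tilde\theta$. Let $\varphi(t)$ be the conditional mean of $\tilde\theta$ given $D$ when the pool is drawn from $P_t$. Then, for every number $\theta_0$ determined by $D$,

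$$
\varphi'(0)^2\le I\cdot\mathbb E\big[(\tilde\theta-\theta_0)^2\mid D\big],
$$

where the expectation on the right is taken at $t=0$.

The proof is in Section A.3.

**Step 5: The information inequality.** We integrate the Cramér–Rao inequality, following Hodges and Lehmann (1951). Let $\varphi$ now refer to $\mathcal A$.

The evolution of $W$ in Step 3 does not depend on $Y$. Hence the procedure that evolves every unit for time $t$ and runs $\mathcal A$ on the result is itself an experiment with the same budgets. On a pool drawn from $P_s$, it reproduces $\mathcal A$ on $P_{s+t}$. Applying Lemma 2 to this experiment gives

$$
|\varphi'(t)|\le\sqrt I\,\|\hat\theta-\theta_t\|_{D,t},\qquad\theta_t=\theta(\bar P)+t\eta\bar V .
$$

Here $\|\cdot\|_{D,t}$ is the conditional $L^2$ norm given $D$ when the pool is drawn from $P_t$.

Let $\bar R=\mathbb E[R_r(\mathcal A,P)\mid D]$. By (4), (8) and the triangle inequality, for all $t\le t_0$,

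$$
\sqrt n\,\|\hat\theta-\theta_t\|_{D,t}\le G:=\sqrt{\bar R}+d_1,
\qquad
d_1=\sqrt{n\operatorname{Var}(\theta(P)\mid D)}+2\eta^{-2}\sqrt\omega+4\eta^{-4}n^{-1/2}.
$$

In particular, $|\varphi(t)-\theta_t|\le G/\sqrt n$. Comparing $t=0$ with $t=t_0$ yields

$$
t_0\eta\bar V\le\frac{2G}{\sqrt n}+t_0G\sqrt{\frac In}.
$$

Dividing by $t_0\eta$ gives $\bar V\le G(\sqrt{\bar V}+d_2)$, where $d_2=3\eta+\sqrt\Delta/\eta$. Hence $\sqrt{\bar V}\le G+d_2$. Since $\bar V\le1/4$, this implies

$$
\bar V\le\bar R+d_1+d_2.\tag{9}
$$

**Step 6: Choice of the sample size.** Combining (4), (5) and (9),

$$
\mathbb E\big[\mathcal V_P(\hat g)-R_r(\mathcal A,P)\big]\le3\eta+C\Big[\eta^{-1}\Big(\frac{m^2}{nN}\Big)^{1/6}+\eta^{-2}n^{-1/4}+\eta^{-4}n^{-1/2}\Big].
$$

For a sufficiently large constant $C'$, the right side is at most $\varepsilon/2$ whenever $n\ge C'\eta^{-12}$ and $N\ge C'\eta^{-12}m^2/n$.

**Step 7: Removing the prior.** Consider learners whose plans satisfy $v\ge\eta$. On a finite subset of $\mathcal P$, their risk vectors form a bounded set, which is convex because learners may randomize. Step 6 holds for every prior on that subset. The separating hyperplane theorem therefore gives one learner with

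$$
\mathbb E_P[\mathcal V_P(\hat g)]\le R_r(\mathcal A,P)+3\varepsilon/4
$$

on the whole subset.

For these learners, $P\mapsto\mathbb E_P[\mathcal V_P(\hat g)]$ is Lipschitz in total variation, with a constant depending only on $N,\ell,\eta$. Partition $\mathcal P$ into finitely many cells on which every such map varies by at most $\varepsilon/8$. In each cell, choose a law whose local risk is within $\varepsilon/8$ of the infimum over the cell. The learner for these representatives satisfies the theorem on all of $\mathcal P$. ∎

### A.3 Proof of Lemma 2

Sums over $i$ range over the pool. Let $A_i$ and $B_i$ indicate that the experiment observes $W_i$ and $Y_i$. We repeatedly use the fact that a run does not depend on a variable until that variable is requested. In particular, $A_i$ does not depend on $(W_i,Y_i)$, and $B_i$ does not depend on $Y_i$.

**The score.** By (7), the score of one unit at $t=0$ is $s_1+s_2$, where

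$$
s_1=(\gamma+\eta h_1)\frac{\bar f(z)}{f(z)}-\gamma,\qquad
s_2=(1+\eta h_2)\frac{\bar f(y\mid x,w)}{f(y\mid x,w)}-1 .
$$

These satisfy $\mathbb E_P[s_1\mid X]=0$ and $\mathbb E_P[s_2\mid X,W]=0$. Hence $(1-A_i)s_1(Z_i)$ and $(1-B_i)s_2(Z_i)$ are orthogonal to $\tilde\theta-\theta_0$. It follows that

$$
\varphi'(0)=\mathbb E[(\tilde\theta-\theta_0)U\mid D],\qquad U=\sum_iU_i,\qquad U_i=A_is_1(Z_i)+B_is_2(Z_i).
$$

Given $(P,D)$, the $U_i$ are orthogonal. Indeed, for $i\ne j$, each term of $U_iU_j$ corresponds to one request about $i$ and one about $j$. Split the term according to which request comes later. The event that both are made in a given order does not depend on the variables hidden until the later request. The other unit's score does not depend on them either. Integrating those variables out gives zero.

Let $\mathcal G$ be generated by $D$, the fully observed pool and the seed. Since $\tilde\theta$ is $\mathcal G$-measurable, it suffices by Cauchy–Schwarz to show that $\mathbb E[(\mathbb E[U\mid\mathcal G])^2\mid D]\le I$. Orthogonality gives the following form of the missing-information identity (Louis 1982):

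$$
\mathbb E\big[(\mathbb E[U\mid\mathcal G])^2\mid D\big]
=\mathbb E\Big[\sum_i(\mathbb E[U_i\mid\mathcal G])^2\,\Big|\,D\Big]
+\mathbb E\Big[\sum_i\operatorname{Var}(U_i\mid\mathcal G)-\operatorname{Var}(U\mid\mathcal G)\,\Big|\,D\Big].\tag{10}
$$

Given $\mathcal G$, the variable $U_i$ depends on $P$ only through

$$
\phi_{i1}=\frac1{f(Z_i)},\qquad\phi_{i2}=\frac{f(X_i,W_i)}{f(Z_i)} .
$$

We define these quantities for all $i\le M$. They are bounded by $\kappa^{-2}$. By Bayes' rule, their conditional means given $\mathcal G$ are obtained by replacing $f$ with $\bar f_i$.

**The first term of (10).** Put $w_i=\gamma A_i+B_i$ and $U_i^\circ=\eta(A_ih_1(Z_i)+B_ih_2(Z_i))$. Then

$$
|U_i^\circ|\le w_i\le2,\qquad\sum_iw_i^2\le4n,\qquad|\mathbb E[U_i\mid\mathcal G]-U_i^\circ|\le Cw_ie_i .
$$

Let $L_i=\bar f(Z_i)/\bar f_i(Z_i)$, so that $|L_i-1|\le Ce_i$. Since $e_i$ is bounded,

$$
(\mathbb E[U_i\mid\mathcal G])^2\le L_i(U_i^\circ)^2+Cw_ie_i .
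$$

By Cauchy–Schwarz,

$$
\mathbb E\Big[\sum_iw_ie_i\,\Big|\,D\Big]\le2n\Delta_1,\qquad
\Delta_1=\mathbb E\Big[\Big(\frac1n\sum_ie_i^2\Big)^{1/2}\,\Big|\,D\Big].
$$

Given $D$, weighting by $L_i$ gives $Z_i$ the law $\bar P$ and makes it independent of the other units and the seed. Let $a_i(x)$ and $b_i(x,w)$ be the means of $A_i$ and $B_i$ over those other variables when $(X_i,W_i)$ is set to $(x,w)$. Put $a=\sum_ia_i/n$ and $b=\sum_ib_i/n$. Then $0\le b\le a\le\ell$.

Since $X_i$ is independent of $P$ and of the other units, the sampling budget gives $\mathbb E_q[a]\le1/\gamma$. The outcome budget gives

$$
\mathbb E_{\bar P}[b]=\frac1n\sum_i\mathbb E[L_iB_i\mid D]\le1+C\Delta_1 .
$$

Using $\mathbb E_{\bar P}[h_2\mid X,W]=0$ and then (6),

$$
\sum_i\mathbb E[L_i(U_i^\circ)^2\mid D]=n\eta^2\,\mathbb E_{\bar P}\Big[\frac{a\alpha}{u^2}+\frac{b\beta}{v^2}\Big]\le\frac{n\eta^2\bar V}{1-\eta}+Cn\Delta_1 .
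$$

Thus the first term of (10) is at most $n\eta^2\bar V/(1-\eta)+Cn\Delta_1$.

**The second term of (10).** Work in $L^2$ of the posterior given $Z_1,\dots,Z_M$, and set

$$
\xi_{is}=\kappa^2\big(\phi_{is}-\mathbb E[\phi_{is}\mid\mathcal G]\big).
$$

The coefficient of $\xi_{i1}$ in $U_i$ is at most $C\gamma A_i$ in absolute value, and that of $\xi_{i2}$ is at most $CB_i$. Since $\gamma T=n$, the coefficient array divided by a constant lies in $\mathcal C(S_0)$, where $S_0$ is the pool. The second term of (10) is therefore at most $Cn\Delta_2$, where

$$
\Delta_2=\mathbb E[\Gamma(S_0)\mid D]/n .
$$

Given $k$, the $M$ units are exchangeable. The expectation of $\Gamma(S_0)$ is thus unchanged if $S_0$ is replaced by an independent uniform set of size $m$. Lemma 1 gives

$$
\mathbb E\Delta_2\le C(1+\mathbb E\,\Xi)\Big(\frac{m^2}{nN}\Big)^{1/3}.
$$

It remains to bound $\mathbb E\,\Xi$. Reweighting the posterior by $\phi_{j1}$ gives the posterior with $Z_j$ deleted. Reweighting it by $\phi_{j2}$ gives the posterior with only $Y_j$ deleted. Write $\mathcal G_{j1}\subseteq\mathcal G_{j2}\subseteq\mathcal G$ for the corresponding $\sigma$-fields. For $i\ne j$,

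$$
\operatorname{Cov}(\phi_{is},\phi_{js'}\mid\mathcal G)=\mathbb E[\phi_{js'}\mid\mathcal G]\,\Big(\mathbb E[\phi_{is}\mid\mathcal G_{js'}]-\mathbb E[\phi_{is}\mid\mathcal G]\Big).
$$

The second moment of the last factor is largest for $s'=1$. In that case, by exchangeability, it is the second moment of the increment from $l=M-1$ to $l=M$ of the bounded martingale $\mathbb E[\phi_{1s}\mid Z_1,\dots,Z_l]$. By (2), its average over $k$ is at most $C/N$. Since $M\le3N$, we obtain $\mathbb E\,\Xi\le C$.

Neither $\Delta_1$ nor $\Delta_2$ depends on the experiment. Taking $\Delta=C(\Delta_1+\Delta_2)$ and using (3) proves the lemma. ∎

### A.4 Proof of Theorem 2

Fix a small $\eta>0$, put $\lambda=\eta^{-2}$, and let the data come from $Q\in\mathcal N_r(P)$. Fully observe the first $\lfloor\eta n\rfloor$ units and let $\bar Y$ be their mean outcome. Apply the learner to $N\le cn$ of them.

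Run its plan on the remaining units, one at a time, until the pool or either budget is exhausted. Let $K$ be the number of units processed, and let $\tilde\theta$ be the average of their scores (1). Report the projection $\hat\theta$ of $\tilde\theta$ onto $[\bar Y-\lambda/\sqrt n,\ \bar Y+\lambda/\sqrt n]$. With $\theta=\theta(Q)$,

$$
n(\hat\theta-\theta)^2\le\min\{n(\tilde\theta-\theta)^2,4\lambda^2\}+4n(\bar Y-\theta)^2\,\mathbf 1\{|\bar Y-\theta|>\lambda/\sqrt n\}.
$$

A fourth-moment bound shows that the last term has expectation $O(\eta^2)$.

Condition on the pilot and the plan, and set $K_0=m/\max\{1,\mathbb E_Q[v]\}$. Wald's identity and $K\le m$ give $\mathbb EK\le K_0$. The first $\lfloor(1-2\eta)K_0\rfloor$ units use, in expectation, at most a fraction $1-2\eta$ of each budget. By Chebyshev's inequality, the event $E=\{K>(1-2\eta)K_0\}$ fails with probability at most $2/(\eta^2n)$. Wald's second-moment identity gives

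$$
n\,\mathbb E\big[(\tilde\theta-\theta)^2\mathbf 1_E\big]\le\frac{nK_0\,\ell V_Q(\hat g)}{(1-2\eta)^2K_0^2}=\frac{\mathcal V_Q(\hat g)}{(1-2\eta)^2}\le\frac{(1+r/\sqrt n)^2}{(1-2\eta)^2}\,\mathcal V_P(\hat g).
$$

By Pinsker's inequality, the total variation distance between $Q^N$ and $P^N$ is at most $r\sqrt c$. The truncation at $4\lambda^2$ allows us to change the law of the training sample, which gives

$$
R_r(\mathcal A,P)\le\frac{(1+r/\sqrt n)^2}{(1-2\eta)^2}\,\mathbb E_P[\mathcal V_P(\hat g)]+4\lambda^2\Big(r\sqrt c+\frac2{\eta^2n}\Big)+O(\eta^2).
$$

Choose $\eta$ small, then $c\le\eta/2$ small, and then $n_0$ large. ∎

### A.5 Proof of Theorem 3

Let $K=\lfloor m^2/(288n)\rfloor$, so that $K\ge m/6$. Let $X=(j,s)$ be uniform on $\{1,\dots,K\}\times\{0,1\}$. Both models below are indexed by bits $b_1,\dots,b_K$. A *noisy copy* of a bit is that bit flipped with probability $\kappa$. In each model a unit carries exactly one noisy bit, and $\nu$ makes that bit uniform, so Assumption 1 holds. If $n\ge r^2$, every flip probability under $Q\in\mathcal N_r(P)$ is at most $2\kappa$.

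**Finding pairs.** Call group $j$ *paired* if the first half of the pool contains a unit $(j,0)$ and the second half contains a unit $(j,1)$. These two events are independent, and each has probability at least $1-e^{-m/(6K)}\ge m/(12K)$. The expected number of paired groups is therefore at least $2n$.

Occupancy counts are negatively associated, and so are increasing functions of disjoint sets of them. The Chernoff bound consequently applies (Dubhashi and Ranjan 1998). There are at least $n$ paired groups except with probability $e^{-n/4}$. Given this event, symmetry shows that the first $n$ groups to become paired form a simple random sample, in random order.

**General budgets.** Let $W$ be absent and let $Y$ be a noisy copy of $b_j\oplus s$. Observe both outcomes $Y,Y'$ of one pair in each of the first $\lfloor n/2\rfloor$ paired groups, and report their average. This is antithetic sampling (Hammersley and Morton 1956). If there are fewer than $n$ paired groups, report $1/2$.

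Given success, the estimate is unbiased under every $Q$. A pair average differs from $1/2$ only when exactly one of its bits is flipped, so its variance is at most $\kappa$. Sampling groups without replacement does not increase the variance. Hence

$$
R_r(\mathcal A,P)\le\frac{n\kappa}{\lfloor n/2\rfloor}+ne^{-n/4}\le4\kappa .
$$

**Sequential experiments.** Suppose $m=T\ge n/\kappa$. For $s=0$, let $W$ be a noisy copy of $b_j$ and let $Y=0$. For $s=1$, let $W=0$ and let $Y$ be a noisy copy of $b_j$.

Sample every unit. Observe an outcome when its unit makes a new group paired, until $n$ outcomes have been used. Let $W'$ be the prediction of the first unit $(j,0)$ in the same group. Report

$$
\frac1T\sum_{i=1}^TW_i+\frac1{2n}\sum_{\text{pairs}}(Y-W'),
$$

omitting the second term if fewer than $n$ pairs occur.

The first term estimates $\mathbb E_Q[W]$ without bias and has variance at most $1/(4T)$. Given success, the second estimates $\theta(Q)-\mathbb E_Q[W]$ without bias and has variance at most $\kappa/n$. Thus

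$$
R_r(\mathcal A,P)\le2\big(\gamma/4+\kappa+ne^{-n/4}\big)\le4\kappa .
$$

**The lower bound for learners.** In either model, draw the bits independently and uniformly. A training sample of size $N\le m^2/(600n)\le K/2$ misses at least half of the groups. Let $S$ contain the covariates $(j,1)$ of the missed groups, so that $q(S)\ge1/4$.

On $S$, the variable $W$ is constant and the posterior predictive law of $Y$ is a fair coin. Any predictor has posterior expected squared error at least $1/4$ there. Also, $\mathbb E_P[v]\ge\int_Sv\,dq$ for every $P$. Given the training data and the learner's seed, the posterior mean of $\mathcal V_P(\hat g)$ is therefore at least

$$
\frac14\int_Sv\,dq\int_S\frac{dq}v\ \ge\ \frac{q(S)^2}4\ \ge\ \frac1{64}.
$$

The maximum over the model is at least the average. ∎

### A.6 Proof of Corollaries 1 and 2

**Corollary 1.** The lower bound is Theorem 1. The plan $\mu=\tau=1/2$, $u=v=1$ shows that $L\le1/4$. Nearly optimal learners therefore have $\mathbb E_P[\mathcal V_P(\hat g)]\le3/2$. Theorem 2, applied with $\varepsilon/3$, gives the upper bound. ∎

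**Corollary 2.** Write $\tau_P=\mathbb E_P[Y\mid X,W]$. The total variation distance between two laws of the model is the $L^1$ distance between their regression functions. Since $\mathbb E_P[v]$ does not depend on $P$, we may divide $(u,v)$ by $\max\{1,\mathbb E[v]\}$. This leaves $\mathcal V_P$ unchanged, so we assume $\mathbb E[v]\le1$ and $\mathcal V_P=V_P$.

(a) Replacing $(u,v)$ by $(1-\eta)(u,v)+\eta(1,1)$ multiplies $V_P$ by at most $1/(1-\eta)$. For $\eta\le1/2$, plans with $v\ge\eta$ therefore come within $\eta$ of $V^*(P)$. For such plans, $V_P$ is $\eta^{-1}$-Lipschitz in total variation.

The minimum distance estimator on a $\delta$-net has expected total variation error $O(\delta+\sqrt{(1+H(\delta))/N})$ (Yatracos 1985). Take $\delta=\eta^2$ and $N=\lceil(1+H(\delta))/\delta^2\rceil$. Output a plan that is $\eta$-optimal for the estimated law among those with $v\ge\eta$. Its expected excess over $V^*(P)$ is $O(\eta)$. Take $\eta$ to be a small multiple of $\varepsilon$ and apply Theorem 2.

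(b) Theorem 1 gives a learner with $N\le Cm^2/n$ samples and expected excess at most $2\varepsilon$. For its plan, define

$$
\tilde\tau=\frac vu\,\mu+\Big(1-\frac vu\Big)\tau,\qquad\beta_P=\tau_P(1-\tau_P).
$$

Convexity of the square gives

$$
V_P(\hat g)\ge\mathbb E\Big[\frac{\beta_P}v\Big]+\mathbb E\Big[\frac{(\tau_P-\tilde\tau)^2}v\Big].
$$

If $W$ is absent, the first term is at least $V^*(P)$. Otherwise, consider the plan with the true conditional means and intensities $(1-\varepsilon)u+\varepsilon/\gamma$ and $(1-\varepsilon)v$. It shows that

$$
V^*(P)\le\frac\gamma{4\varepsilon}+\frac{\mathbb E[\beta_P/v]}{1-\varepsilon}.
$$

When $\gamma\le\varepsilon^2$, this gives $\mathbb E[\beta_P/v]\ge V^*(P)-\varepsilon/2$.

In both cases, Cauchy–Schwarz and $\mathbb E[v]\le1$ imply $\mathbb E_P\|\tilde\tau-\tau_P\|_1^2\le3\varepsilon$. A maximal $8\sqrt\varepsilon$-separated subset of $\mathcal H$ has at least $e^{H(8\sqrt\varepsilon)}$ elements. By Markov's inequality, $\tilde\tau$ identifies each of them with probability greater than $1/2$. Each training observation carries at most $\log2$ units of information about the chosen element. Fano's inequality now yields $H(8\sqrt\varepsilon)\le2(N+1)\log2$. ∎
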